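# LONG-RUN FAILURE OF ASYNCHRONOUS GRADIENT OPTIMIZATION WITH CONTROLS CONSTRAINED TO A POLYGON

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Vázquez-Abad, Cassandras and Julka showed that centralized and decentralized constant-gain gradient schemes follow the same ordinary differential equation (ODE) over finite horizons. We determine when this yields an optimal long-run average cost, for two control parameters confined to a polygon. As in their schemes, the applied control is projected and the stored iterate is not. We assume a smooth, nondegenerate cost with a single Kuhn-Tucker point, so that the ODE always leads to the optimum. Outside two explicit situations, every scheme with bounded, conditionally unbiased estimates and bounded mean reporting delays becomes optimal as the gain tends to zero. In both situations some such scheme fails, provided the local costs are monotone and compete with each other. In the first, the optimum is interior, yet the decentralized scheme with *exact* derivatives and geometric estimation intervals eventually leaves the interior for good, w.p.1 and for every gain. Its synchronized centralized counterpart converges for all small gains. We give polynomial examples whose long-run cost is arbitrarily close to the worst possible, and a cubic example of the second situation in three-node resource allocation.

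## 1 Introduction

In this paper, we ask how far the convergence theory of Vázquez-Abad, Cassandras and Julka [11] extends in time. In their setting, the $K$ components of a discrete event system accumulate derivative estimates, and these are used to adjust a control vector with a constant gain $\epsilon$. When the control must lie in a set $U$, the system runs at the projection $\Pi(u)$, while updates are added to the unprojected vector $u$. As $\epsilon\to0$, the centralized and decentralized structures both approach the ODE

$$\frac{d\zeta}{dt}=-\nabla J(\Pi(\zeta)) \tag{1}$$

where $J$ is the cost to be minimized. Suppose that (1) leads to the optimum from every initial value. Must a scheme with a small gain then have a nearly optimal long-run cost? Four issues bear on this question.

**1. Horizon.** The ODE limit describes a number of events of order $1/\epsilon$, whereas an on-line controller runs indefinitely. Longer horizons are usually handled through tightness of the iterates [5], which is part of Assumption 5 in [11]. Compactness of $U$ gives tightness of the applied control only.

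**2. Projection.** This treatment of constraints is now called lazy projection or dual averaging [7]. For strongly convex costs and persistent noise, Mertikopoulos and Staudigl [6] prove long-run concentration near an interior optimum. Zhou et al. [12] prove convergence with decreasing gains under variational coherence, a condition weaker than convexity.

**3. Nonconvexity.** Anagnostides et al. show that deterministic dual averaging can be exponentially slow [1]. They also give an infinitely differentiable cost for which it fails to converge, and a convergence theorem for the Euclidean flow with analytic costs [2]. In these negative results the difficulty is already present without noise. In ours, the deterministic dynamics converge from everywhere.

**4. Instability caused by randomness.** Noise can destabilize a planar ODE [9], and queueing networks can diverge through cycles of growing length [4, 8]. We find such cycles in gradient optimization. Our piecewise linear test functions, and the role of a product of slopes around a cycle, are borrowed from the theory of random walks in two-dimensional complexes [3].

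Our main contribution is an exact criterion on polygons, for nondegenerate costs with one Kuhn-Tucker point and monotone, competing components (Theorem 1). It says when *all* schemes with bounded, conditionally unbiased estimates and bounded mean delays are optimal in the long run. It requires neither convexity nor coherence, and for an interior optimum it involves only the gradients at the vertices. The failure it identifies persists under small perturbations of the cost, and can be caused by asynchrony alone. None of this contradicts the finite-horizon limit in [11].

Section 2 formulates the problem and introduces a running example. Section 3 describes the control structures, and section 4 analyzes their long-run behavior. Section 5 treats a three-node allocation problem.

## 2 Basic Model and Problem Formulation

We eliminate the linear equality constraints as in [11], and assume that two free parameters $u=(u_1,u_2)$ remain. Each local parameter $u_k$, $k=1,\dots,K$, is then an affine function of $u$. The problem is

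$$\min_{u\in U}J(u),\qquad J(u)=\sum_{k=1}^K f_k(u),\qquad f_k(u)=J_k(u_k)$$

where each $J_k$ is twice continuously differentiable and $U$ is a compact convex polygon with nonempty interior. Let $\Pi$ be the Euclidean projection on $U$, and let $G=\max_U|\nabla J|$. A *Kuhn-Tucker point* is a point of $U$ at which $-\nabla J$ belongs to the normal cone of $U$.

**Assumption 1:** There is exactly one Kuhn-Tucker point $u^*$.

Thus $u^*$ is the unique minimizer. We write $J^*=J(u^*)$.

Number the vertices $v_1,\dots,v_P$ counterclockwise, with indices modulo $P$. The edge $E_i=[v_i,v_{i+1}]$ has unit tangent $t_i$, pointing to $v_{i+1}$, and outward unit normal $n_i$. The normal cone $\mathcal N_i$ at $v_i$ is generated by $n_{i-1}$ and $n_i$. Define the rates of descent on leaving and on reaching $v_i$:

$$p_i=-\langle\nabla J(v_i),t_i\rangle,\qquad q_i=-\langle\nabla J(v_i),t_{i-1}\rangle$$

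If $\alpha_i\in(0,\pi)$ is the exterior angle at $v_i$, then $\langle n_i,t_{i-1}\rangle=-\langle n_{i-1},t_i\rangle=\sin\alpha_i$. Hence

$$-\nabla J(v_i)=\frac{q_in_i-p_in_{i-1}}{\sin\alpha_i} \tag{2}$$

and $v_i=u^*$ exactly when $p_i\le0\le q_i$.

A *critical point of* $E_i$ is a point of its relative interior where $\langle\nabla J,t_i\rangle=0$. By Assumption 1,

$$\langle\nabla J(z),n_i\rangle>0\quad\text{at every critical point } z\ne u^* \text{ of } E_i \tag{3}$$

We say that $J$ *circulates* if all the numbers $p_i,q_i$ are nonzero and have the same sign. After reflecting the plane if necessary, we take this sign to be positive and set

$$R=\prod_{i=1}^P\frac{q_i}{p_i}$$

**Assumption 2 (nondegeneracy):** (i) All $p_i,q_i$ are nonzero. (ii) If $J$ circulates, then $R\ne1$. (iii) If $u^*$ is in the relative interior of an edge, then $\nabla J(u^*)\ne0$, and the second derivative of $J$ along that edge is nonzero at each of its critical points.

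The next assumption is used only for the negative results. It holds, for instance, when three components share a fixed resource and each has a negative marginal cost.

**Assumption 3 (competition):** On $U$ we have $\nabla f_k(z)=-a_k(z)g_k$, where $a_k$ is continuous and positive and $g_k$ is a constant vector. Every nonzero vector has a positive inner product with some $g_k$.

The two exceptional situations are:

- **(I)** $u^*$ is interior, $J$ circulates, and $R>1$.
- **(II)** $u^*$ is in the relative interior of an edge, and the restriction of $J$ to that closed edge has a second local minimizer.

**Example:** Let $U=[-1,1]^2$. In polar coordinates, set

$$J=r^2+r^4\left[6-2r^2+(r^2-2)\cos4\theta+(3-r^2)\sin4\theta\right] \tag{4}$$

This is a polynomial of degree six in $(u_1,u_2)$. The vector field $X(u)=(u_1+u_2,\,u_2-u_1)$ acts as $r\partial_r-\partial_\theta$. Differentiating gives

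$$\langle\nabla J,X\rangle=2r^2+r^4(2-r^2)(12-10\cos4\theta+2\sin4\theta)\ \ge\ 2r^2$$

on $U$, because $r^2\le2$ and $\sqrt{104}<12$. The direction $-X(u)$ is feasible at every $u\in U$. Therefore the origin is the only Kuhn-Tucker point, and $J^*=0$.

At $(1,1)$ we have $J=10$ and $\nabla J=(2,-14)$. Since $J$ is invariant under quarter turns, $p_i=2$ and $q_i=14$ for all $i$. Thus (I) holds with $R=7^4$. The Hessian at the origin is positive definite, so Assumptions 1–2 and (I) persist under all sufficiently small $C^2$ perturbations.

Any polynomial of degree $d\ge2$ can be split into local costs satisfying Assumption 3. Take $K=d+1$ and $u_k=\langle\gamma_k,u\rangle$, where $\gamma_1=(1,0)$, $\gamma_2=(0,1)$ and $\gamma_k=(1,k-2)$ for $k\ge3$. For $j\le d$, the powers $u_k^j$ span the homogeneous polynomials of degree $j$. Hence $J=\sum_kJ_k(u_k)$ with polynomial $J_k$.

Now choose nonzero $c_k$ with $\sum_kc_k\gamma_k=0$, by taking $c_k=1$ for $k\ge3$. Adding $Bc_ku_k$ to each $J_k$ leaves $J$ unchanged. For large $B$, Assumption 3 holds with $g_k=-c_k\gamma_k$, since these vectors span the plane and sum to zero.

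$\triangle$

## 3 Optimization Schemes and Control Structures

### 3.1 Admissible Schemes

Time is divided into slots $m=0,1,\dots$. The stored iterate is $u(m)$ and the applied control is $z(m)=\Pi(u(m))$. In slot $m$, component $k$ records a vector $D_k(m)$, its contribution to the gradient estimate.

Let $T_k(m)\le m$ be the number of records of component $k$ that have been used by the start of slot $m$. Estimates are additive and none is discarded, as in [11], so

$$u(m)=u(0)-\epsilon\sum_{k=1}^K\ \sum_{j<T_k(m)}D_k(j) \tag{5}$$

Let $\mathcal F_m$ be the history at the start of slot $m$. We call a scheme *admissible* if, for constants $a,b$ independent of $m$ and $\epsilon$,

$$|D_k(m)|\le b,\qquad E\Big[\sum_kD_k(m)\,\Big|\,\mathcal F_m\Big]=\nabla J(z(m)),\qquad E[m-T_k(m)]\le a$$

We call it *long-run optimal* if, for every $u(0)$,

$$\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ \frac1m\sum_{j<m}E\,J(z(j))=J^*$$

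Following a standard device (see [10]), we also use the iterate that includes the unreported records:

$$x(m)=u(0)-\epsilon\sum_{j<m}\sum_kD_k(j),\qquad E|x(m)-u(m)|\le\epsilon Kab \tag{6}$$

The right-hand side of (1) is bounded and Lipschitz. By (6) and the inequalities of Doob and Gronwall, every admissible scheme follows (1) over horizons of order $1/\epsilon$.

### 3.2 Control Structures

Fix an integer $M\ge1$ and probabilities $\rho,\pi\in(0,1)$. The following schemes are admissible.

- **Scheme 1 (centralized, exact).** Here $D_k(m)=\nabla f_k(z(m))$. All components report together every $M$ slots, so $T_k(m)=M\lfloor m/M\rfloor$.
- **Scheme 2 (centralized, sampled).** Reporting is as in Scheme 1. In each slot, each component independently has a local event with probability $\rho$. It records $\nabla f_k(z(m))/\rho$ if so, and zero otherwise.
- **Scheme 3 (decentralized, exact).** Here $D_k(m)=\nabla f_k(z(m))$. At the end of each slot, each component independently reports with probability $\pi$, that is, it applies all its unused records to the stored iterate.

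Schemes 1 and 2 have the synchronized central controller used in section 5 of [11]. Scheme 3 is the decentralized rule (23)–(24) of [11] with geometric estimation intervals. Schemes 1 and 3 differ only in when the components report.

## 4 Long-Run Analysis

For a closed segment $F\subset E_i$, let $H(F)=F+[0,\infty)n_i$. The plane is tiled by $U$, the *half-strips* $H(E_i)$, and the *vertex regions* $v_i+\mathcal N_i$.

The following picture motivates the proofs. If $J$ circulates, then by (2) an iterate leaving $H(E_{i-1})$ at distance $h$ from $U$ reaches $H(E_i)$ at distance $hq_i/p_i$. A full turn would multiply the distance by $R$. The ODE cannot keep turning, because some edge has an uphill stretch. A random scheme, however, crosses that stretch in a time that does not grow with $h$. Far from $U$, the obstacle ceases to matter.

### 4.1 The Deterministic Dynamics

**Proposition 1** *Under Assumptions 1 and 2, every solution of (1) satisfies $\Pi(\zeta(t))\to u^*$. If $\Lambda$ is a Lipschitz constant of $\nabla J$ on $U$ and $\epsilon M\Lambda\le1$, then Scheme 1 satisfies $z(m)\to u^*$ for every $u(0)$.*

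**Proof:** See Appendix.

### 4.2 A Piecewise Linear Test Function

**Proposition 2** *Let Assumptions 1 and 2 hold, and suppose that (II) does not. There are numbers $w_i,d_i$ and a Lipschitz, piecewise affine function $\varphi\ge0$ such that*

$$\varphi=0\ \text{ on } U,\qquad \varphi=w_i\,\mathrm{dist}(\cdot,U)\ \text{ on } H(E_i),\qquad \langle\nabla\varphi,-\nabla J(v_i)\rangle=d_i\ \text{ a.e. on } v_i+\mathcal N_i$$

*They can be chosen with the following properties.*

*(a) If (I) holds, all $w_i$ and $d_i$ are positive, and $\varphi$ is affine on each vertex region.*

*(b) If (I) does not hold, then $d_i<0$ for $v_i\ne u^*$, and $d_i=0$ for $v_i=u^*$. Moreover, $w_i>0$ unless $u^*$ is in the relative interior of $E_i$. In that case $w_i=0$, and $u^*$ is the only critical point of $E_i$.*

**Proof:** Given $w_i\ge0$, let $L$ be linear on each $\mathcal N_i$ with $L(n_i)=w_i$, and put $\varphi(u)=L(u-\Pi(u))$. By (2),

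$$d_i=\frac{q_iw_i-p_iw_{i-1}}{\sin\alpha_i}$$

The ratios $w_i/w_{i-1}$ may be any positive numbers with product one.

Suppose first that $u^*$ is interior and $J$ circulates. Take $w_i/w_{i-1}=R^{1/P}p_i/q_i$. Then every $d_i$ has the sign of $R-1$, as required.

In the other cases, each vertex $v_i\ne u^*$ is of one of three types:

- If $p_i>0>q_i$, then $d_i<0$ for any ratio $w_i/w_{i-1}$.
- If $p_i,q_i>0$, then $d_i<0$ for all sufficiently small ratios.
- If $p_i,q_i<0$, then $d_i<0$ for all sufficiently large ratios.

If $u^*$ is interior and $J$ does not circulate, either the first type occurs or both of the others do. In either case the product of the ratios can be made one.

If $u^*=v_1$, choose the ratios at the other vertices as above, and use $w_1/w_0$ to make the product one. The vector $-\nabla J(v_1)$ is interior to $\mathcal N_1$. Redefine $L$ on $\mathcal N_1$ to vanish on the ray of this vector and to be linear on each side of it. This gives $d_1=0$.

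Finally, let $u^*$ be in the relative interior of $E_1$. By Assumption 2(iii), another critical point of $E_1$ would be a strict local minimizer or maximizer along the edge. Either would imply (II), so there is none. It follows that $p_1>0>q_2$. Taking $w_1=0$ gives $d_1,d_2<0$ for any positive $w_0,w_2$, and the remaining ratios can be chosen freely.

□

### 4.3 Passage Through the Half-Strips

Fix $\epsilon>0$. Constants in this subsection may depend on it. For Schemes 2 and 3, let $0=\tau_0<\tau_1<\cdots$ be the slots $m$ at which $T_k(m)=m$ for all $k$. They divide time into *cycles* of lengths $\Delta_l=\tau_{l+1}-\tau_l$. These lengths equal $M$ in Scheme 2, and are i.i.d. geometric with parameter $\pi^K$ in Scheme 3.

The values $\xi_l=u(\tau_l)=x(\tau_l)$ form a Markov chain, and $\Delta_l$ is independent of $\xi_l$. Put $\beta=\epsilon Kb$. For $\tau_l\le m\le\tau_{l+1}$, the iterate $u(m)$ lies in the closed disc $B_l$ with center $\xi_l$ and radius $\beta\Delta_l$.

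For a closed segment $F\subset E_i$, define

$$S_N(F)=\sum_{l<N}\Delta_l\,\mathbf 1\{B_l\cap H(F)\ne\emptyset\}$$

Writing $E_\xi$ for expectation given $\xi_0=\xi$, we call $F$ *negligible* if

$$\lim_{N\to\infty}\ \limsup_{|\xi|\to\infty}\ \frac1N E_\xi S_N(F)=0$$

To check this property we use the *edge scheme*. It has the same random inputs, but $\Pi$ is replaced by the projection on $E_i$. This projection depends only on the coordinate $s=\langle u-v_i,t_i\rangle$, so the values $s_l$ at the starts of cycles form a Markov chain on the line. Identifying $F$ with its interval of coordinates, we have

$$\limsup_{|\xi|\to\infty}E_\xi S_N(F)\ \le\ \sup_{s_0}E\sum_{l<N}\Delta_l\,\mathbf 1\{\mathrm{dist}(s_l,F)\le\beta\Delta_l\} \tag{7}$$

To see this, fix $r$. On the event $\beta\tau_N\le r$, all of $B_0,\dots,B_{N-1}$ lie in the disc of radius $r$ about $\xi$. If this disc misses $H(F)$, nothing is counted. If it meets $H(F)$ and $|\xi|$ is large, it meets neither $U$ nor another half-strip. Then $\Pi$ maps it into $E_i$, and the two schemes agree up to $\tau_N$. The complementary event contributes at most $E[\tau_N;\beta\tau_N>r]$, which tends to zero as $r\to\infty$.

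**Proposition 3** *Under Assumption 3, if $q_{i+1}>0$, then $E_i$ is negligible for Schemes 2 and 3.*

**Proof:** We work with the edge scheme. Fix $A$ larger than the length $|E_i|$. We claim that the expected number of visits of $s_l$ to $[-A,A]$ is bounded by a constant $C(A)$, uniformly in $s_0$.

If the control were frozen at $v_{i+1}$, the displacement of $s$ over $m$ slots would be $\epsilon q_{i+1}m+o(m)$ w.p.1. Its infimum over $m$ is therefore finite. Hence there is an $A'$ such that, from any $s_0\ge A'$, the frozen process stays above $A$ forever with probability at least $1/2$. On that event it coincides with the edge scheme.

We next show that from $[-A,A]$ the chain reaches $[A',\infty)$ in a fixed number of cycles, with probability bounded away from zero. Choose $k$ with $\langle g_k,t_i\rangle>0$.

In Scheme 2, consider cycles in which $k$ has a local event in every slot and no other component has any. Each such cycle increases $s$ by at least a fixed amount, so a fixed number of them suffices.

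In Scheme 3, consider a cycle of $h$ slots in which only $k$ reports in each of the first $h-1$ slots, and all components report in the last. Each report by $k$ alone increases $s$ by at least a fixed amount. Thus $z(m)=v_{i+1}$ for $h_0\le m<h$, where $h_0$ does not depend on $h$ or on $s_0\in[-A,A]$. At the end of the cycle all records have been used, so

$$s_1=s_0-\epsilon\sum_{m<h}\langle\nabla J(z(m)),t_i\rangle\ \ge\ -A-\epsilon Gh_0+\epsilon q_{i+1}(h-h_0)$$

This exceeds $A'$ for a large fixed $h$. The probability of this reporting pattern is positive and independent of $s_0$.

The claim now follows from the strong Markov property. Take $A=|E_i|+r$. A cycle counted on the right of (7) has $|s_l|\le A$ or $\beta\Delta_l>r$. That side is therefore at most

$$C(A)\,E\Delta_0+N\,E[\Delta_0;\beta\Delta_0>r]$$

Divide by $N$, let $N\to\infty$, and then let $r\to\infty$.

□

**Lemma 1** *If $F$ is negligible, then w.p.1*

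$$\lim_{W\to\infty}\ \limsup_{m\to\infty}\ \frac1m\,\#\{j<m:\ u(j)\in H(F),\ |u(j)|\ge W\}=0$$

**Proof:** See Appendix.

Inequality (7) and Lemma 1 use only the cycle structure. They also apply, with $\Delta_l=1$, when every component reports in every slot and the records are bounded functions of $z(m)$ and an i.i.d. input.

### 4.4 Long-Run Behavior of the Algorithms

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) If neither (I) nor (II) holds, every admissible scheme is long-run optimal.*

*(b) Suppose that (I) and Assumption 3 hold. For Schemes 2 and 3, every $\epsilon>0$ and every $u(0)$, we have w.p.1*

$$\liminf_{m\to\infty}\frac{|u(m)|}{m}>0,\qquad \lim_{m\to\infty}\frac1m\,\#\{j<m:\ z(j)\text{ is a vertex}\}=1$$

*In particular, the applied control eventually remains on the boundary of $U$.*

*(c) Suppose that (II) and Assumption 3 hold. If the second minimizer is a vertex, there is a $c>0$ such that, for Schemes 2 and 3, every $\epsilon>0$ and every $u(0)$,*

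$$\liminf_{m\to\infty}\frac1m\sum_{j<m}J(z(j))\ge J^*+c\quad\text{w.p.1} \tag{8}$$

*If it is not a vertex, there are a $c>0$ and an admissible scheme for which (8) holds for all sufficiently small $\epsilon$ and every $u(0)$.*

**Proof:** *Part (a).* Take $\varphi$ from Proposition 2(b) and fix $\eta>0$. We claim that, for suitable $A_1,A_2>0$, the function $\Phi=A_1\varphi+A_2\,J\circ\Pi$ satisfies

$$\langle\nabla\Phi(u),\nabla J(z)\rangle\ge J(z)-J^*-\eta\quad\text{for a.e. } u,\ \text{ where } z=\Pi(u) \tag{9}$$

The left-hand side equals

$$\begin{cases}-A_1d_i & \text{on } v_i+\mathcal N_i\\ A_1w_i\langle n_i,\nabla J(z)\rangle+A_2\langle t_i,\nabla J(z)\rangle^2 & \text{on } H(E_i)\\ A_2|\nabla J(z)|^2 & \text{on } U\end{cases}$$

The critical points of each edge form a compact set, by Assumption 2(i). Using (3) and Proposition 2(b), choose $A_1$ so that $-A_1d_i\ge J(v_i)-J^*$ at every vertex, and $A_1w_i\langle n_i,\nabla J\rangle\ge J-J^*$ at every critical point of every edge.

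Then, whatever $A_2$ is, (9) holds on the vertex regions, on the half-strips for $z$ near a critical point, and on $U$ near $u^*$. Elsewhere the coefficient of $A_2$ is bounded away from zero. A large $A_2$ therefore gives (9).

Let $\Psi$ be the convolution of $\Phi$ with a smooth probability density supported in a small disc about the origin. Since $\Phi$ is Lipschitz and bounded below, $\Psi$ is bounded below and has bounded first and second derivatives. Both $J\circ\Pi$ and $(\nabla J)\circ\Pi$ are Lipschitz. So, if the disc is small enough, (9) holds for $\Psi$ at every $u$, with $2\eta$ in place of $\eta$.

Taylor's formula, admissibility and (6) now give constants $C,C'$, independent of $\epsilon$ and $m$, such that

$$\begin{aligned}E\Psi(x(m+1))-E\Psi(x(m))&\le-\epsilon E\langle\nabla\Psi(x(m)),\nabla J(z(m))\rangle+C\epsilon^2\\&\le-\epsilon\,[E J(z(m))-J^*-2\eta]+C'\epsilon^2\end{aligned}$$

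Summing over $m$ bounds the limiting average of $EJ(z(m))-J^*$ by $2\eta+C'\epsilon$. Let $\epsilon\to0$ and then $\eta\to0$.

*Part (b).* Take $\varphi$ from Proposition 2(a), and put $d=\min_id_i>0$. Note that $\varphi$ lies between two positive multiples of $\mathrm{dist}(\cdot,U)$.

Suppose that $\xi_l\notin U$ and that $B_l$ meets no half-strip. Then $B_l$ lies in one vertex region, where the control is constant and $\varphi$ is affine. Given $\xi_l$ and $\Delta_l$, the mean increment of $\varphi$ over this cycle is at least $\epsilon d\Delta_l$. Over any cycle, the increment is bounded in absolute value by a constant times $\Delta_l$. Consequently, for a constant $C$ independent of $N$ and $\xi$,

$$E_\xi\varphi(\xi_N)-\varphi(\xi)\ge\epsilon dN-C\sum_iE_\xi S_N(E_i)-C\,E[\tau_N;\ \beta\tau_N\ge\mathrm{dist}(\xi,U)]$$

All edges are negligible by Proposition 3. Hence there are $N$ and $A$ such that

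$$E_\xi\varphi(\xi_N)-\varphi(\xi)\ge1\quad\text{whenever }\varphi(\xi)\ge A \tag{10}$$

Let $Y_j=\varphi(\xi_{jN})$. Its increments are dominated by a constant times the length of a block of $N$ cycles, which has an exponential moment. Use (10) and the inequality $e^{-y}\le1-y+y^2e^{|y|}$. For a small $\kappa>0$, they show that $e^{-\kappa Y_j}$ is a supermartingale until $Y_j$ falls below $A$. From any level $Y_j\ge A+1/\kappa$, the probability of ever falling below $A$ is thus at most $e^{-1}$.

Next, from the bounded set $\{\varphi<A\}$, the process $Y_j$ reaches that level in a fixed number of steps, with probability bounded away from zero.

In Scheme 2, let one component $k$ with $g_k\neq0$ have a local event in every slot, and the others none, for sufficiently many blocks. This moves the iterate as far as desired in the direction $g_k$.

In Scheme 3, let only this component report during $h_0$ slots, with $h_0$ large enough to carry the iterate outside $U$. Then let nobody report for $h-1$ slots, and everybody in the following slot. During the last $h$ slots the control is a fixed boundary point, so

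$$|\xi_1-\xi_0|\ge\epsilon h\min_{\partial U}|\nabla J|-\epsilon Gh_0$$

The minimum is positive because $u^*$ is interior, so this displacement can be made as large as desired. With probability at least $1/2$, the remaining $N-1$ cycles of the block move the iterate by at most a constant independent of $h$.

By the strong Markov property, $Y_j<A$ holds only finitely often w.p.1. Then (10) and the strong law for martingales give $\liminf_j Y_j/j\ge1$. The block lengths are i.i.d. with finite mean, so $\tau_{jN}/j$ converges and the $j$th block has length $o(j)$. It follows that $\liminf_m|u(m)|/m>0$. By Lemma 1, the fraction of slots spent in the half-strips tends to zero. This proves (b).

*Part (c).* Let $u^*\in E_i$. We first find a negligible segment $F\subset E_i$, independent of $\epsilon$, with $u^*$ in its relative interior.

If the second minimizer is a vertex, we may assume after a reflection that it is $v_{i+1}$. Then $q_{i+1}>0$, and Proposition 3 allows $F=E_i$.

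Otherwise, choose a closed interval $I$ around the second minimizer, inside the open edge, on which $J$ has positive second derivative along the edge. Choose $F$ around $u^*$ and disjoint from $I$. Consider Scheme 1 with $M=1$, modified as follows: whenever the coordinate $s$ of $z(m)$ is outside $I$, add $\pm2Gt_i$ to $D_1(m)$, with independent fair signs. This scheme is admissible.

For small $\epsilon$, the interval $I$ is absorbing for its edge scheme, and $\beta<\mathrm{dist}(F,I)$. Outside $I$, with probability $1/2$ a step moves $s$ toward $I$ by an amount between $\epsilon G$ and $3\epsilon G$, which is too short to jump over $I$. The expected number of visits to the $\beta$-neighborhood of $F$ is therefore bounded uniformly in $s_0$. By (7), $F$ is negligible.

In both cases, write $\nabla J(u^*)=-\lambda n_i$ with $\lambda>0$. Choose a relatively open neighborhood $V$ of $u^*$ in $U$ on which $\langle\nabla J,n_i\rangle\le-\lambda/2$, and which meets $\partial U$ only in the relative interior of $F$. Let $N_V(m)$ count the slots $j<m$ with $z(j)\in V$.

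The strong law for martingales, together with $\Delta_l=o(l)$, gives w.p.1

$$u(m)=u(0)-\epsilon\sum_{j<m}\nabla J(z(j))+o(m) \tag{11}$$

Fix $W>\max_U|u|$. Let $m'$ be the last slot up to $m$ with $|u(m')|<W$, or zero if there is none. The $n_i$ component of (11) at $m'$ yields

$$\tfrac{\lambda}{2}N_V(m')-G\,[m'-N_V(m')]\le o(m)$$

Every slot between $m'$ and $m$ with $z(j)\in V$ has $u(j)\in H(F)$ and $|u(j)|\ge W$. Applying Lemma 1 and letting $W\to\infty$, we obtain

$$\limsup_{m\to\infty}\frac{N_V(m)}{m}\le\frac{2G}{2G+\lambda}$$

Thus (8) holds with $c=\frac{\lambda}{2G+\lambda}\min_{U\setminus V}(J-J^*)>0$, which does not depend on $\epsilon$.

□

By Fatou's lemma, parts (b) and (c) both exclude long-run optimality. We therefore have:

**Corollary 1** *Under Assumptions 1–3, all admissible schemes are long-run optimal if and only if neither (I) nor (II) holds.*

**Corollary 2** *For every $\eta>0$ there is a polynomial cost on the square, with values in $[0,1]$ and satisfying Assumptions 1–3, with the following properties for every initial value. Under (1), and under Scheme 1 with a sufficiently small gain, the cost tends to zero. Under Schemes 2 and 3 with any gain, the average cost converges w.p.1 to a constant larger than $1-\eta$.*

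**Proof:** The function (4) satisfies $0\le J\le r^2+r^4(11-4r^2)<15$ on the square. For a positive integer $n$, take the cost $1-(1-J/15)^n$ and split it into local costs as in section 2. Its gradient is a positive multiple of $\nabla J$ at each point of $U$, so Assumptions 1–2 and (I) are preserved. It equals zero at the origin and $1-3^{-n}$ at every vertex. Apply Proposition 1 and Theorem 1(b) with $n$ large.

□

**Remark:** In situation (I), the ODE is globally asymptotically stable, the applied control lies in a compact set, and the estimates are bounded. Still, the stored iterates are not tight for any gain. The tightness required in Assumption 5 of [11] thus cannot be deduced from these properties.

## 5 An Application

We now show that failure occurs already when three nodes share one resource, which is the constraint structure of the experiments in [11]. Let $u_1+u_2+u_3=4$ with $u_k\ge0$, and take the marginal costs

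$$J_1'(y)=-y^2+5y-12,\qquad J_2'(y)=-y-6,\qquad J_3'(y)=2y-9$$

All three are negative on $[0,4]$. Assumption 3 holds with $g_1=(1,0)$, $g_2=(0,1)$ and $g_3=(-1,-1)$.

At a Kuhn-Tucker point there is a $\mu$ with $J_k'(u_k)=\mu$ when $u_k>0$, and $J_k'(0)\ge\mu$ when $u_k=0$. Since $J_1'(0)=-12$, while $J_2',J_3'\ge-10$ on $[0,4]$, we must have $u_1>0$. The remaining cases are:

| Positive shares | Solutions for $\mu$ | Requirement |
|---|---|---|
| $u_1$ | $-8$ | $\mu\le-9$ |
| $u_1,u_2$ | $-8\pm\sqrt2$ | $\mu\le-9$ |
| $u_1,u_3$ | $-8+\sqrt5$ | $\mu\le-6$ |
| $u_1,u_2,u_3$ | $-8\pm\sqrt5$ | $-9<\mu<-6$ |

Only $\mu=-8-\sqrt2$ qualifies. The unique Kuhn-Tucker point is therefore $(2-\sqrt2,\ 2+\sqrt2,\ 0)$. The gradient there is nonzero, since $J_3'(0)>\mu$.

The marginal costs at the three vertices are $(-8,-6,-9)$, $(-12,-10,-9)$ and $(-12,-6,-1)$. Each triple has distinct entries, so all $p_i,q_i$ are nonzero. Both edges descend from the third vertex, so $J$ does not circulate. Along the edge $u_3=0$,

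$$\frac{dJ}{du_1}=-(u_1^2-4u_1+2)$$

This has simple zeros and is negative at $u_1=4$. Hence Assumption 2 holds, and so does (II), with $(4,0,0)$ as the second minimizer.

By Proposition 1, Scheme 1 converges to the optimal allocation for all small gains. By Theorem 1(c), Scheme 3, with the same exact derivatives, has an excess long-run cost bounded below by a positive constant independent of the gain.

The degree three of this example is the smallest possible under Assumptions 1–2. If a quadratic cost circulated, it would decrease along every edge all the way around the boundary, which is impossible. It also cannot satisfy (II), since it is strictly convex along an edge containing $u^*$ in its relative interior.

## 6 Conclusions

For nondegenerate planar problems with one Kuhn-Tucker point and competing components, we have determined when all admissible schemes attain the optimal long-run cost in the small-gain limit. The exceptions are situations (I) and (II). In (I), random reporting alone separates the decentralized structure from the synchronized centralized one, and the loss can be nearly the whole range of the cost.

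Our positive result assumes conditionally unbiased estimates, and does not cover all the Markovian estimators of [11]. The failures rely on rare events, and we have not estimated how long they take to appear. The critical case $R=1$ and the corresponding criterion in higher dimensions remain open.

## APPENDIX

**Proposition 1:**

**Proof:** Consider Scheme 1 at its update epochs. With $h=\epsilon M$, $\xi_l=u(lM)$ and $z_l=\Pi(\xi_l)$, it reads $\xi_{l+1}=\xi_l-h\nabla J(z_l)$. The projection satisfies $\langle\xi_{l+1}-\xi_l,z_{l+1}-z_l\rangle\ge|z_{l+1}-z_l|^2$. Since $h\Lambda\le1$, this gives

$$J(z_{l+1})\le J(z_l)-\frac{|z_{l+1}-z_l|^2}{2h}$$

Hence $z_{l+1}-z_l\to0$. The set $\Omega$ of limit points of $z_l$ is compact and connected, and $J$ is constant on it. If $u^*\in\Omega$, then $\Omega=\{u^*\}$. Suppose instead that $u^*\notin\Omega$.

Let $z_l\to y$ along a subsequence, so that $z_{l+1}\to y$ as well. If $y$ were interior, then $\xi=z$ at both epochs, which would give $\nabla J(y)=0$ and $y=u^*$. If $y$ is in the relative interior of $E_i$, then $\xi$ and $z$ have the same $t_i$ component at both epochs, so $y$ is a critical point of $E_i$. By Assumption 2(i) and connectedness, $\Omega$ is either a single vertex or a set of critical points of one edge.

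If $\Omega=\{v_i\}$, then $(\xi_l-z_l)/(lh)\to-\nabla J(v_i)$. Each $\xi_l-z_l$ is normal to $U$ at $z_l$, so the limit is normal at $v_i$. Then $v_i=u^*$, a contradiction.

If $\Omega$ consists of critical points of $E_i$, then (3) gives $\langle\xi_l,n_i\rangle\to-\infty$. But for large $l$, the vector $\xi_l-z_l$ is a nonnegative multiple of $n_i$. This is again a contradiction.

For (1), put $z(t)=\Pi(\zeta(t))$. The same projection inequality gives $\frac{d}{dt}J(z(t))\le-|z'(t)|^2$ a.e. Thus $\sup_{0\le s\le1}|z(t+s)-z(t)|\to0$, and $\zeta(l+1)=\zeta(l)-\nabla J(z(l))+o(1)$. The preceding argument about $\Omega$ applies with $h=1$, and is unaffected by the $o(1)$ term.

□

**Lemma 1:**

**Proof:** Fix $\eta>0$. Choose $N$ and $W_0$ such that $E_\xi S_N(F)\le\eta N$ for $|\xi|\ge W_0$. Then choose $W$ such that $E[\tau_N;\beta\tau_N\ge W-W_0]\le\eta N$.

Group the cycles into consecutive blocks of $N$. Let $Z_j$ count the slots of block $j$ at which $u\in H(F)$ and $|u|\ge W$. Given the past, $Z_j$ has mean at most $\eta N$. This follows from the first bound if the block starts at a point with $|\xi|\ge W_0$, and from the second otherwise.

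Each $Z_j$ is at most the length of its block, so the second moments are uniformly bounded. The strong law for martingales gives $\limsup_n n^{-1}\sum_{j<n}Z_j\le\eta N$ w.p.1. The first $m$ slots meet at most $m/N+1$ blocks, so the upper limiting fraction of counted slots is at most $\eta$. This fraction is nonincreasing in $W$, and $\eta$ is arbitrary.

□
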